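\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Statistics of Cauchy samples]{Statistics of finite Cauchy samples and characterizations of their distributions via polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine all families of distributions which occur as the law of a statistic of i.i.d.\ Cauchy random variables with unknown location and scale. The sample size is finite and non-random, but otherwise arbitrary. Regard the parameter as a point $z$ of the upper-half plane. A family $(Q_z)$ on a standard Borel space occurs if and only if it extends to complex measures $Q_{z,w}$, holomorphic in $(z,\overline w)$, such that the density of $Q_{z,w}$ relative to $Q_z$ grows at most exponentially, and its total variation at most polynomially, in the hyperbolic distance between $z$ and $w$. We also characterize the functions of the parameter which have an integrable, a bounded, or a non-negative unbiased estimator. As applications, we find all maps of the parameter induced by Cauchy-distributed statistics, and we obtain sharp thresholds for generating $t$-distributions and gamma mixtures of Poincar\'e distributions.
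\end{abstract}

\maketitle

\section{Introduction}

Exact sampling distributions are the basis of finite-sample statistics. The bias of an estimator and the power of a test are both read off from them. For the Cauchy distribution with location $\mu$ and scale $\sigma$, many unexpected exact formulas are known. The arithmetic mean has the same law as one observation, and Pitman and Williams \cite{PW} found non-linear functions of Cauchy variables which are again Cauchy. Letac \cite{Letac} showed that the functions of one variable which preserve the Cauchy family are, up to sign, the inner functions of the upper-half plane $\HH$. McCullagh \cite{McC} used the parameter $z=\mu+i\sigma\in\HH$. He proved that the maximum likelihood estimator is unbiased for $n\ge3$, and computed its law for $n=3,4$. Akaoka, Okamura and Otobe \cite{AOO1,AOO2} showed that certain complex-valued quasi-arithmetic means are unbiased. In particular,
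\[ E\Bigg[\bigg(\frac1n\sum_{j=1}^n (X_j+\alpha)^p\bigg)^{1/p}\Bigg]=z+\alpha,\qquad n\ge2,\ -1\le p<0,\ \alpha\in\HH. \]
Okamura and Otobe \cite{OO} derived this identity by fractional calculus. They found the same phenomenon for Poincar\'e distributions, and showed that it fails for the $t$-distribution with $3$ degrees of freedom.

These examples raise the inverse problem. {\it Which functions of $z$ are expectations of a statistic of a Cauchy sample, and which families $(Q_z)_{z\in\HH}$ are laws of a statistic?} We allow any finite non-random sample size.

For coin tossing, the expectations are the polynomials, and positivity is decided by a theorem of P\'olya \cite{Polya}. This is the fixed sample size case of the Bernoulli factory problem; see Keane and O'Brien \cite{KO} and Mossel and Peres \cite{MP}. Halmos \cite{Halmos} treated expectations for large non-parametric classes. In both settings a symmetric unbiased estimator is unique for each sample size. The Cauchy family has no such uniqueness, so one has to search an infinite-dimensional set of estimators for a non-negative or bounded one. Criteria in the style of Blackwell \cite{Blackwell} only restate this as a comparison of all decision problems, separately for each sample size. Non-negative unbiased estimators were studied in a non-parametric setting by Jacob and Thiery \cite{JT}. To our knowledge, neither question above has been answered for the Cauchy family.

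We explain why functions of two complex variables appear. The Cauchy density $p_z$ is the restriction to $w=z$ of
\begin{equation}\label{eq:pzw}
p_{z,w}(x):=\frac{z-\overline w}{2\pi i\,(x-z)(x-\overline w)},\qquad z,w\in\HH,
\end{equation}
which is holomorphic in $(z,\overline w)$. If we substitute $p_{z,w}$ for $p_z$, then the law $Q_z$ of a statistic becomes a complex measure $Q_{z,w}$. We call this the {\it polarization} of $(Q_z)$. Let $d$ be the hyperbolic distance. Two elementary estimates for \eqref{eq:pzw} give a constant $C$ such that, for all $z,w\in\HH$,
\begin{align}
|Q_{z,w}|&\le Ce^{Cd(z,w)}\,Q_z,\label{eq:A}\\
\|Q_{z,w}\|&\le C\,(1+d(z,w))^C.\label{eq:B}
\end{align}
Here $|Q_{z,w}|$ is the variation measure and $\|Q_{z,w}\|$ is its total mass.

Our main result, Theorem \ref{thm:main}, is that there is no other obstruction. {\it A family of probability measures on a standard Borel space is the family of laws of a statistic of a finite Cauchy sample if and only if it has a polarization satisfying \eqref{eq:A} and \eqref{eq:B}.} In particular, this describes all power functions of tests. Each condition also has a meaning of its own. For a single function of $z$, the analogue of \eqref{eq:A} is equivalent to the existence of a non-negative unbiased estimator (Theorem \ref{thm:nonneg}), and the analogue of \eqref{eq:B} to the existence of a bounded one. A weaker growth condition is equivalent to the existence of any unbiased estimator (Theorem \ref{thm:signed}). The sample size which we use is bounded in terms of $C$, but we do not determine the least one.

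We also answer Letac's question about the induced map of the parameter for any number of observations. There is a statistic which is Cauchy with parameter $h(z)$ for every $z$ if and only if $h$ has an $\HH$-valued polarization. Two observations and randomization then suffice. Consequently, a statistic which is Cauchy for every $z$ never carries more Fisher information than a single observation.

The proof of sufficiency has two ingredients. The first is a reproducing formula whose weights have bounded unbiased estimators and decay like a prescribed power of the distance. The idea of inserting weights in the Cauchy--Green formula follows Berndtsson and Andersson \cite{BA}. The second is a correction which makes a signed estimator non-negative after symmetrization over a larger sample. Gaining positivity by raising the degree is P\'olya's idea, and a hypothesis related to \eqref{eq:A} appears in the Hermitian positivity theorem of Catlin and D'Angelo \cite{CD}. Those results concern compact sets, whereas our estimates must be uniform on all of $\HH$. We also mention that $\HH\times\HH$ is the complex crown of $\HH$ in the sense of Akhiezer and Gindikin \cite{AG}, and that Linnik \cite{Linnik} used several complex variables to study tests in exponential families.

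Section \ref{sec:pol} contains the necessary conditions. In Section \ref{sec:signed} we prove the reproducing formula and deal with integrable and bounded estimators. Non-negative estimators are constructed in Section \ref{sec:nonneg}, and the main theorem is proved in Section \ref{sec:char}. In Section \ref{sec:appl} we apply the results to the three families considered in \cite{OO}.

\subsection{Notation}

For $z=\mu+i\sigma\in\HH$, let $P_z$ be the distribution with density $p_z(x)=\sigma/(\pi|x-z|^2)$. Under $E_z$, the variables $X_1,X_2,\dots$ are i.i.d.\ with law $P_z$. A {\it statistic} is a Borel function of $X_1,\dots,X_n$ for some $n$. A {\it randomized statistic} is a Markov kernel from $\mathbb R^n$ to another space. An {\it unbiased estimator} of $q:\HH\to\mathbb C$ is a statistic $T$ with $E_z[|T|]<\infty$ and $E_z[T]=q(z)$ for every $z$.

The hyperbolic distance is given by $\cosh(d(z,w)/2)=|z-\overline w|/(2\sqrt{\im z\,\im w})$. Let
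\[ \ell(z,w):=1+d(z,w), \]
and let $[z,w]$ be the geodesic segment from $z$ to $w$.

The Cayley map sends $\HH$ to the unit disc $\DD$, and $P_z$ to a harmonic measure on the unit circle $\TT$. We keep the same symbols in this model. Thus $\int f\,dP_z=f(z)$ if $f$ is harmonic near $\overline\DD$. For $a,z,w\in\DD$, let
\[ \phi_a(z):=\frac{z-a}{1-\overline az},\qquad \beta_a(z,w):=1-\phi_a(z)\overline{\phi_a(w)},\qquad \beta_a(z):=\beta_a(z,z). \]
Then $\beta_a(z)=\cosh^{-2}(d(a,z)/2)\le4e^{-d(a,z)}$. Let $V$ be the invariant measure with density $\pi^{-1}(1-|a|^2)^{-2}$. We have $\int\beta_a(z)^2\,V(da)=1$, and $\int e^{-td(a,z)}V(da)<\infty$ for $t>1$. The symbol $\iint$ always means integration with respect to $V(da)V(db)$.

\section{Polarization and necessary conditions}\label{sec:pol}

\begin{Def}
A {\it polarization} of a function $q(z)$ on $\HH$ is a function $q(z,w)$ on $\HH\times\HH$ which is holomorphic in $(z,\overline w)$ and satisfies $q(z,z)=q(z)$. A polarization of a family of measures $(Q_z)$ is a family of complex measures $(Q_{z,w})$ such that $Q_{z,w}(A)$ is a polarization of $Q_z(A)$ for every measurable set $A$.
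\end{Def}

A polarization is unique if it exists, since its Taylor coefficients at a diagonal point are derivatives of $q$. The notion is conformally invariant, so we may use either model.

\begin{Lem}\label{lem:kernel}
We have $|p_{z,w}|\le e^{d(z,w)}p_z$ and $\int_{\mathbb R}|p_{z,w}|\,dx\le2\ell(z,w)$.
\end{Lem}

\begin{proof}
By \eqref{eq:pzw}, $|p_{z,w}|=\cosh(d(z,w)/2)\sqrt{p_zp_w}$. The first assertion follows from Harnack's inequality $p_w\le e^{d(z,w)}p_z$. The same formula shows that the integral is M\"obius invariant. Hence we can take $z=i$ and $w=iR$ with $R=e^{d(z,w)}$. By splitting the range at $1$ and $R$,
\[ \int_{\mathbb R}|p_{z,w}|\,dx=\frac{1+R}{\pi}\int_0^\infty\frac{dx}{\sqrt{(x^2+1)(x^2+R^2)}}\le\frac{1+R}{\pi}\cdot\frac{2+\log R}{R}\le2\ell(z,w). \qedhere \]
\end{proof}

\begin{Prop}\label{prop:nec}
(i) If $q$ has an unbiased estimator $T$ based on $n$ observations, then $q$ has a polarization, and
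\[ |q(z,w)|\le e^{nd(z,w)}E_z[|T|],\qquad |q(z,w)|\le(2\ell(z,w))^n\sup|T|. \]
(ii) The laws $(Q_z)$ of a randomized statistic of $n$ observations have a polarization such that $|Q_{z,w}|\le e^{nd(z,w)}Q_z$ and $\|Q_{z,w}\|\le(2\ell(z,w))^n$.
\end{Prop}

\begin{proof}
Integrate $T$, or the Markov kernel, against $\prod_{j=1}^np_{z,w}(x_j)\,dx$. This product is dominated locally uniformly by a multiple of $\prod_jp_i(x_j)$, so the result is holomorphic in $(z,\overline w)$. The bounds follow from Lemma \ref{lem:kernel}.
\end{proof}

For a non-negative function $q$, the analogue of \eqref{eq:A} is
\begin{equation}\label{eq:a}
|q(z,w)|\le Ce^{Cd(z,w)}q(z)\quad\text{for all }z,w.
\end{equation}
We always take $C\ge1$.

\begin{Lem}\label{lem:harnack}
If $q\ge0$ has a polarization satisfying \eqref{eq:a}, then $q(w)\le e^{C_1d(z,w)}q(z)$, where $C_1:=2C\,3^C$.
\end{Lem}

\begin{proof}
In the disc, $|q(0,w)|\le C3^Cq(0)$ for $|w|\le1/2$. Cauchy's estimate gives $|\overline\partial q(0)|\le C_1q(0)$. Since $q$ is real, $|\overline\partial q(0)|$ is the hyperbolic length of its gradient at $0$. By invariance, this length is at most $C_1q$ everywhere. Now apply Gronwall's inequality along $[z,w]$.
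\end{proof}

The next lemma allows us to work with densities.

\begin{Lem}\label{lem:density}
Let $(Q_z)_{z\in\DD}$ be probability measures on $\YY$ with a polarization satisfying \eqref{eq:A}. Then $Q_{z,w}(dy)=q(z,w;y)\,Q_0(dy)$ for a jointly measurable $q$ such that, for every $y$, $q(\cdot,\cdot\,;y)$ is the polarization of a non-negative function and satisfies \eqref{eq:a}.
\end{Lem}

\begin{proof}
Let $r<1$. By \eqref{eq:A} and Lemma \ref{lem:harnack}, there is $c_r$ with $|Q_{z,w}(A)|\le c_rQ_0(A)$ for all $A$ and $|z|,|w|\le r$. Write $Q_{z,w}(A)=\sum_{j,k}\gamma_{jk}(A)z^j\overline w^k$. Each $\gamma_{jk}$ is additive, and $|\gamma_{jk}(A)|\le c_rr^{-j-k}Q_0(A)$. Hence it has a density $g_{jk}$ relative to $Q_0$. Outside one null set, $|g_{jk}|\le c_rr^{-j-k}$ for all $j,k$ and all rational $r\in(0,1)$. Then $q(z,w;y):=\sum g_{jk}(y)z^j\overline w^k$ is a density of $Q_{z,w}$. Outside a further null set, $q(z,z;y)\ge0$ and \eqref{eq:a} hold for all rational $z,w$, and so for all $z,w$. On the null sets we let $q:=1$.
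\end{proof}

\section{Expectations of integrable and bounded statistics}\label{sec:signed}

The proofs in this section and the next use the disc model. It is convenient to regard an expectation as a function of an arbitrary probability measure $P$ on $\TT$. We call
\[ F(P)=\int_{\TT^k}g\,dP^{\otimes k} \]
a {\it polynomial} of degree $k$ with {\it kernel} $g$ if $g$ is bounded and Borel. Polynomials form an algebra, and $g$ is an unbiased estimator of $F(P_z)$. For $f\in C^1(\TT)$, let $\|f\|_{BV}$ be the sum of $\sup|f|$ and the total variation of $f$. This norm is submultiplicative. Let $\Delta(P,P'):=\sup_I|P(I)-P'(I)|$, where $I$ runs over the arcs. Both quantities are invariant under automorphisms of $\DD$, and integration by parts gives
\begin{equation}\label{eq:BV}
\Big|\int f\,dP-\int f\,dP'\Big|\le\|f\|_{BV}\,\Delta(P,P').
\end{equation}

\begin{Def}
A family $(F_\iota)_\iota$ is {\it tame} if $F_\iota(P)=\Pi\big(\int f_{1,\iota}\,dP,\dots,\int f_{k,\iota}\,dP\big)$, where $\Pi$ is a fixed complex polynomial in $k$ variables, $f_{j,\iota}\in C^1(\TT)$ depends on $\iota$ in a Borel way, and $\sup_{j,\iota}\|f_{j,\iota}\|_{BV}<\infty$.
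\end{Def}

Sums and products of tame families are tame. A tame family consists of polynomials of a common degree with uniformly bounded, jointly Borel kernels. By \eqref{eq:BV}, it is uniformly Lipschitz with respect to $\Delta$.

Our basic example is
\[ \delta_a(P):=\int_{\TT^3}\kappa_a\,dP^{\otimes3},\qquad\kappa_a(x_1,x_2,x_3):=\frac16\prod_{1\le j<k\le3}|\phi_a(x_j)-\phi_a(x_k)|^2. \]

\begin{Lem}\label{lem:delta}
The family $(\delta_a)_{a\in\DD}$ is tame, $0\le\delta_a\le1$, and $\delta_a(P_z)=\beta_a(z)^2$. Furthermore, $\int\kappa_a(x)\,V(da)\le1$ for every $x\in\TT^3$.
\end{Lem}

\begin{proof}
By expanding the Vandermonde determinant, we see that $\delta_a(P)$ is the Gram determinant of the unit vectors $1,\phi_a,\phi_a^2$ in $L^2(P)$. Hence it lies in $[0,1]$. It is tame because $\phi_a^j$ has total variation $2\pi|j|$. If $\int\phi_a\,dP=u$ and $\int\phi_a^2\,dP=u^2$, then the determinant is $(1-|u|^2)^2$. This applies to $P_z$ with $u=\phi_a(z)$.

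The last integral is invariant under permutations and automorphisms of $\DD$. So it is constant on triples of distinct points, and it vanishes on the other triples. By taking expectations, the constant is $\int\beta_a(z)^2V(da)=1$.
\end{proof}

For a positive integer $s$, let $\kappa_a^{(s)}$ be the product of $\kappa_a$ over $s$ disjoint triples. It is a non-negative kernel of $\delta_a^s$, and
\begin{equation}\label{eq:kappa}
\sup_{a,x}\kappa_a^{(s)}(x)<\infty,\qquad\sup_x\int\kappa_a^{(s)}(x)\,V(da)<\infty.
\end{equation}

We now introduce logarithmic weights. For $a\in\DD$, let
\[ L_a(z):=1+\log\frac{2}{1-\overline az},\qquad\psi_a(z):=\frac{\phi_a(z)+a}{L_a(z)},\qquad h_a(z):=\frac{\psi_a(z)-\psi_a(a)}{\phi_a(z)}. \]
Since $\re L_a\ge1$ on $\overline\DD$, these functions are holomorphic near $\overline\DD$. We also have
\begin{equation}\label{eq:Laa}
L_a(a)=1+\log2+2\log\cosh(d(a,0)/2)\ge\ell(a,0)/2.
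\end{equation}
The functions $L_a$ are not uniformly bounded. The point of the next lemma is that one factor $1-|z|^2$ repairs this at the level of estimators.

\begin{Lem}\label{lem:weights}
Each of $h_a(z)$ and $(1-|z|^2)L_a(z)$ is a fixed polynomial in finitely many functions of $z$ which are harmonic near $\overline\DD$ and whose $BV$ norms on $\TT$ are bounded uniformly in $a$.
\end{Lem}

\begin{proof}
Let $\xi(z):=1-\overline az$. Since $1-|z|^2=\xi+\overline az\overline\xi-(1-|a|^2)|z|^2$, we have
\[ (1-|z|^2)L_a=[\xi L_a]+[\overline az]\,[\overline{\xi L_a}]+[\overline az]\,[\overline\xi]\,[L_a-\overline{L_a}]-[\overline z]\,[(1-|a|^2)zL_a]. \]
Every bracket is harmonic and uniformly bounded. We check the variations. The derivative of $\xi L_a$ is $\overline a(1-L_a)$, which is bounded in $L^1(\TT)$. The derivative of $(1-|a|^2)L_a$ is bounded by $2$. The angular derivative of $\im L_a=-\arg\xi$ is $\frac12\re\frac{1+\overline az}{1-\overline az}-\frac12$, so $\im L_a$ has variation at most $2\pi$. This deals with $(1-|z|^2)L_a$.

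The function $\re L_a\ge1$ is monotone on each of two half circles. Hence the variation of $1/L_a$ is at most $2\int_1^\infty t^{-2}dt+2\pi$. Since $1/\phi_a=\overline{\phi_a}$ on $\TT$, it follows that $\sup_a\|h_a\|_{BV}<\infty$.
\end{proof}

\begin{Prop}\label{prop:repr}
Let $s\ge1$ and $m\ge0$ be integers. There is a tame family $(W_{a,b})_{a,b\in\DD}$ such that
\begin{equation}\label{eq:repr}
q(z)=\iint\frac{q(a,b)}{\ell(a,b)^m}\,\big(\delta_a^s\delta_b^sW_{a,b}\big)(P_z),\qquad z\in\DD,
\end{equation}
whenever $q$ has a polarization with $q(a,b)=O\big(e^{M(d(a,0)+d(b,0))}\big)$ for some $M<2s-1$.
\end{Prop}

\begin{proof}
Let $t:=2s-1$, and let $f$ be holomorphic on $\DD$ with $f(a)=O(e^{Md(a,0)})$. Fix $z$ and let
\[ F(a):=f(a)\left(\frac{L_a(z)}{L_a(a)}\right)^m\beta_a(z)^t\,\frac{1-|z|^2}{1-\overline za}. \]
Then $F(z)=f(z)$, and $F(a)\to0$ as $|a|\to1$. Direct differentiation gives
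\[ (1-|a|^2)\frac{\partial}{\partial\overline a}\log\beta_a(z)=\phi_a(z),\qquad(1-|a|^2)\frac{\partial}{\partial\overline a}\log\frac{L_a(z)}{L_a(a)}=\psi_a(z)-\psi_a(a). \]
Hence $(1-|a|^2)\overline\partial F(a)=F(a)\phi_a(z)(t+mh_a(z))$. By the Cauchy--Green formula, $F(z)$ is the area integral of $\overline\partial F(a)/(\pi(z-a))$. This reads
\begin{equation}\label{eq:one}
f(z)=\int f(a)\left(\frac{L_a(z)}{L_a(a)}\right)^m(t+mh_a(z))\,\beta_a(z)^{t+1}\,V(da),
\end{equation}
and the integral converges absolutely because $M<t$.

For fixed $b$, we apply \eqref{eq:one} to $q(\cdot,b)$ in the coordinates $a':=\phi_b(a)$ and $z':=\phi_b(z)$. We substitute the result in the mean value formula
\[ q(z,z)=(t+m)\int q(z,b)\,\beta_b(z)^{t+m+1}\,V(db). \]
Since $\beta_b(z)=1-|z'|^2$ and $t+1=2s$, we obtain \eqref{eq:repr} with
\[ W_{a,b}(P_z)=(t+m)\left(\frac{\ell(a,b)}{L_{a'}(a')}\right)^m\Big((1-|z'|^2)L_{a'}(z')\Big)^m\big(t+mh_{a'}(z')\big). \]
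The ratio $\ell(a,b)/L_{a'}(a')$ is at most $2$ by \eqref{eq:Laa}. Composition with $\phi_b$ preserves harmonicity and the $BV$ norm. So we can use Lemma \ref{lem:weights}, and replace the value of each harmonic function at $z$ by its integral against $P$. This defines the tame family $W_{a,b}(P)$.
\end{proof}

\begin{Thm}\label{thm:signed}
Let $q:\HH\to\mathbb C$.\\
(i) $q$ has an unbiased estimator for some sample size if and only if it has a polarization such that $|q(z,w)|\le Ce^{C(d(z,i)+d(w,i))}$ for some $C$. In this case, for each $1\le p<\infty$, it has an unbiased estimator with finite $p$-th moments.\\
(ii) $q$ has a bounded unbiased estimator for some sample size if and only if it has a polarization such that $|q(z,w)|\le C\ell(z,w)^C$ for some $C$.
\end{Thm}

\begin{proof}
Necessity follows from Proposition \ref{prop:nec} (i) and $E_z[|T|]\le e^{nd(z,i)}E_i[|T|]$. For sufficiency we pass to the disc, with $i$ corresponding to $0$. Let $g_{a,b}$ be the kernel of $W_{a,b}$, and for three disjoint blocks $x,x',x''$ of observations let
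\[ T:=\iint\frac{q(a,b)}{\ell(a,b)^m}\,\kappa_a^{(s)}(x)\,\kappa_b^{(s)}(x')\,g_{a,b}(x''). \]
For (i), take $m=0$ and $2s>p(C+1)$. Since $\kappa_a^{(s)}$ is non-negative and uniformly bounded, its $L^p$ norm under $E_z$ is $O(\beta_a(z)^{2s/p})$. By Minkowski's inequality the integral converges absolutely almost everywhere and $T\in L^p$. For (ii), take $m\ge C$ and $2s>C+1$. Then $T$ is bounded by \eqref{eq:kappa}. In both cases, Fubini's theorem and \eqref{eq:repr} give $E_z[T]=q(z)$.
\end{proof}

\begin{Exa}
(i) On $\HH$, the polarizations of $\mu$ and $\sigma$ are
\[ \mu(z,w)=\frac{z+\overline w}{2},\qquad\sigma(z,w)=\frac{z-\overline w}{2i}. \]
{\it A function of $\mu$ alone has an unbiased estimator if and only if it is a polynomial.} Indeed, its polarization is annihilated by $\partial_z-\partial_{\overline w}$, so it is an entire function of $\zeta=\mu(z,w)$. Take $z=\zeta+it$ and $w=\overline\zeta+it$ with $t=1+|\zeta|$. Then Theorem \ref{thm:signed} (i) shows that this function has polynomial growth. The converse follows from $|z|\le e^{d(z,i)}$.\\
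(ii) The polarization of $(\arg z)^k$ has modulus at least $(d(z,w)/2)^k$ for purely imaginary $z,w$. By Proposition \ref{prop:nec}, a bounded unbiased estimator needs $k$ observations. This number suffices, because $\arg z$ is bounded and harmonic.
\end{Exa}

\section{Expectations of non-negative statistics}\label{sec:nonneg}

We begin with some geometric estimates. Let
\[ \rho_{z,w}(a,b):=d(a,[z,w])+d(b,[z,w]),\qquad\rho_z:=\rho_{z,z}. \]

\begin{Lem}\label{lem:geom}
(i) $|\beta_a(z,w)|\le8e^{-d(a,[z,w])}$.\\
(ii) For $t>1$, there is $c_t$ such that $\int e^{-td(a,[z,w])}V(da)\le c_t\,\ell(z,w)$.\\
(iii) $\rho_{z,w}(a',b')\le\rho_{a,b}(a',b')+2\rho_{z,w}(a,b)$ for all $a',b'\in\DD$.
\end{Lem}

\begin{proof}
(i) We can assume that $a=0$, that $r:=d(0,[z,w])>0$, and that the point of $[z,w]$ nearest to $0$ is $t=\tanh(r/2)$. Then $[z,w]$ lies in the hyperbolic half-plane $\{(u+t)/(1+tu):u\in\DD,\ \re u\ge0\}$. For such $u$,
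\[ \left|1-\frac{u+t}{1+tu}\right|=\frac{(1-t)|1-u|}{|1+tu|}\le2(1-t)\le4e^{-r}. \]
Hence $|1-z\overline w|\le|1-z|+|1-w|\le8e^{-r}$.

(ii) There are at most $\ell(z,w)$ points $z_j$ such that each point of $[z,w]$ is within distance $1$ of one of them. The integrand is at most $e^t\sum_je^{-td(a,z_j)}$.

(iii) The distance to $[z,w]$ is convex along geodesics. So it is at most $\rho_{z,w}(a,b)$ on $[a,b]$, and the triangle inequality applies.
\end{proof}

We next construct a polynomial which equals $1$ on the Cauchy family and acts as a cutoff away from it.

\begin{Lem}\label{lem:cutoff}
Let $\eta,\tau\in(0,1)$. There is a polynomial $\Phi$ with $0\le\Phi\le1$ and $\Phi(P_z)=1$ for all $z$, which has the following property. If $\Phi(P)\delta_a(P)\ge\eta$ for some $a\in\DD$, then $\Delta(P,P_z)\le\tau$ for some $z\in\DD$.
\end{Lem}

\begin{proof}
Let
\[ D_a(P):=\sum_{j=1}^\infty2^{-j-2}\left|\int\phi_a^{j+1}dP-\int\phi_a\,dP\int\phi_a^j\,dP\right|^2,\qquad D(P):=\int\delta_a(P)D_a(P)\,V(da). \]
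The polynomial $D_a$ has degree $4$ and a kernel bounded by $1$. By Lemma \ref{lem:delta}, $D$ is a polynomial of degree $7$ with values in $[0,1]$. It vanishes at every $P_z$ and is invariant under automorphisms of $\DD$.

We claim that $\Phi:=(1-D)^J$ works for some $J$. Otherwise, for each $J$ there are $P^{(J)}$ and $a_J$ violating the property. By invariance we can take $a_J=0$. Then $\delta_0(P^{(J)})\ge\eta$ and $D(P^{(J)})\le1-\eta^{1/J}\to0$. Let $P$ be a weak limit of a subsequence. We have $\delta_0(P)\ge\eta$, and $D(P)=0$ by Fatou's lemma. Continuity in $a$ gives $D_0(P)=0$. Hence $\int x^jP(dx)=z^j$ for all $j\ge1$, where $z:=\int x\,P(dx)$. Since $(1-|z|^2)^2=\delta_0(P)>0$, we see that $z\in\DD$ and $P=P_z$. As $P_z$ has no atoms, $\Delta(P^{(J)},P_z)\to0$ along the subsequence. This is a contradiction.
\end{proof}

We will also use the following comparison. Let $\widehat P$ be the empirical measure of $x\in\TT^n$, and let $F$ be a polynomial of degree $k$ with kernel $g$. Exclude $k'$ of the indices, and let $\overline g$ be the average of $g$ over all $k$-tuples of distinct remaining indices. Then
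\begin{equation}\label{eq:UV}
|\overline g-F(\widehat P)|\le\frac{2k(k+k')}{n}\sup|g|.
\end{equation}
Indeed, $k$ independent uniform indices contain a repetition or an excluded index with probability at most $k(k+k')/n$.

The following is the main step of the paper.

\begin{Prop}\label{prop:pos}
For $C\ge1$ and $\varepsilon>0$, there is $n=n(C,\varepsilon)$ with the following property. Let $(\YY,\omega)$ be a probability space and let $q(z,w;y)$ be jointly measurable. Assume that, for every $y$, it is the polarization of a non-negative function $q(z;y)$ and satisfies \eqref{eq:a}. Then there is a measurable $K:\TT^n\times\YY\to[0,\infty]$ such that
\[ E_z[K(X_1,\dots,X_n;y)]=q(z;y)\quad\text{for all }z,y. \]
If in addition
\begin{equation}\label{eq:mass}
\int q(z;y)\,\omega(dy)=1,\qquad\int|q(z,w;y)|\,\omega(dy)\le C\ell(z,w)^C\qquad\text{for all }z,w,
\end{equation}
then $\int K(x;y)\,\omega(dy)\le1+\varepsilon$ for every $x\in\TT^n$.
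\end{Prop}

\begin{proof}
We omit $y$ from the notation. All functions below are jointly measurable by Fubini's theorem. The letters $c,c_0$ denote constants depending only on $C$, and $c$ may change from line to line. Fix an integer $N\ge C+C_1+2$, and let $s:=N+1$.

{\it Step 1. An envelope of the polarization.} Let
\[ \EE(z,w):=\iint|q(a,b)|\,e^{-N\rho_{z,w}(a,b)},\qquad R(z,w):=\frac{\EE(z,w)}{\ell(z,w)^N}. \]
The mean value property on the unit balls about $z$ and $w$, and Lemma \ref{lem:geom} (iii), give respectively
\begin{equation}\label{eq:E1}
|q(z,w)|\le c\,\EE(z,w),\qquad\EE(a,b)\le e^{2N\rho_{z,w}(a,b)}\EE(z,w).
\end{equation}
By \eqref{eq:a} and Lemma \ref{lem:harnack}, $|q(a,b)|\le Ce^{(N-2)\rho_z(a,b)}q(z)$. Hence $\EE(z,z)\le c\,q(z)$, and
\begin{equation}\label{eq:E2}
R(a,b)\le\EE(a,b)\le c\,e^{2N\rho_z(a,b)}q(z).
\end{equation}
We have $\ell(a,b)\le\ell(z,w)e^{\rho_{z,w}(a,b)}$. So, if \eqref{eq:mass} holds, Lemma \ref{lem:geom} (ii) gives $\int\EE(z,w)\,d\omega\le c\,\ell(z,w)^{C+2}$. In that case
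\begin{equation}\label{eq:E3}
\int R(a,b)\,d\omega\le c\quad\text{for all }a,b.
\end{equation}

{\it Step 2. Splitting off a positive part.} Let
\[ v(z,w):=\iint R(a,b)\,\beta_a(z,w)^{2s}\beta_b(z,w)^{2s}. \]
By \eqref{eq:E2} and Lemma \ref{lem:geom} (i), the integrand is dominated locally uniformly in $(z,w)$. Thus this is the polarization of $v(z):=\iint R(a,b)(\delta_a^s\delta_b^s)(P_z)$. By \eqref{eq:E1} and Lemma \ref{lem:geom},
\[ |v(z,w)|\le c\,\EE(z,w)\iint e^{-2\rho_{z,w}(a,b)}\le c\,\ell(z,w)^2\EE(z,w). \]
In particular, $0\le v(z)\le c\,q(z)$.

Let $\lambda\in(0,1)$, to be chosen at the end, and let
\[ S(a,b):=\frac{q(a,b)-\lambda v(a,b)}{\ell(a,b)^{N+2}}. \]
Then $|S|\le cR$. By \eqref{eq:E2}, $q(a,b)-\lambda v(a,b)=O(e^{(2N+2)\rho_0(a,b)})$. Since $2N+2<2(s+1)-1$, we can apply Proposition \ref{prop:repr} to $q-\lambda v$, with $s+1$ in place of $s$ and with $m=N+2$. With the resulting family $W_{a,b}$, let
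\[ H_{a,b}(P):=\re\big(S(a,b)\,\delta_a(P)\delta_b(P)W_{a,b}(P)\big). \]
Then
\begin{equation}\label{eq:split}
\iint(\delta_a^s\delta_b^sH_{a,b})(P_z)=q(z)-\lambda v(z).
\end{equation}
By tameness, $H_{a,b}$ has a real kernel bounded by $cR(a,b)$, and for some $c_0\ge1$,
\begin{equation}\label{eq:H}
\begin{split}
|H_{a,b}(P)|&\le c_0R(a,b)\,\delta_a(P)\delta_b(P),\\
|H_{a,b}(P)-H_{a,b}(P')|&\le c_0R(a,b)\,\Delta(P,P').
\end{split}
\end{equation}

{\it Step 3. The statistic.} Let $\eta:=\lambda/(2c_0)$. We will choose, in this order, a large radius $r$, a small $\tau$, the polynomial $\Phi$ of Lemma \ref{lem:cutoff} for $(\eta,\tau)$, and a large $n$. All of them depend only on $C$ and $\lambda$. We write $c_\Phi$ for constants depending on $C$ and $\Phi$. The polynomial
\[ G_{a,b}(P):=\lambda R(a,b)+\Phi(P)H_{a,b}(P) \]
has a real kernel $g_{a,b}$, of a fixed degree, with $|g_{a,b}|\le c_\Phi R(a,b)$. For $x\in\TT^n$, let $K_{a,b}(x)$ and $u_{a,b}(x)$ be the averages of
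\[ \kappa_a^{(s)}(x_I)\,\kappa_b^{(s)}(x_{I'})\,g_{a,b}(x_{I''})\qquad\text{and}\qquad\kappa_a^{(s)}(x_I)\,\kappa_b^{(s)}(x_{I'}), \]
respectively, over all disjoint tuples $I,I',I''$ of distinct indices. Define
\[ K(x):=\iint K_{a,b}(x). \]
We have $E_z[\iint|K_{a,b}|]\le c_\Phi v(z)<\infty$ and $E_z[K_{a,b}]=(\delta_a^s\delta_b^sG_{a,b})(P_z)$. By $\Phi(P_z)=1$ and \eqref{eq:split}, we obtain $E_z[K]=q(z)$.

By \eqref{eq:kappa}, $0\le u_{a,b}\le c$ and $\iint u_{a,b}\le c$. We apply \eqref{eq:UV} to the average over $I''$ with $I,I'$ fixed, and use $\kappa^{(s)}\ge0$. We also apply it to $u_{a,b}$. This gives
\begin{equation}\label{eq:K}
|K_{a,b}-u_{a,b}G_{a,b}(\widehat P)|\le\frac{c_\Phi}{n}u_{a,b}R(a,b),\qquad|u_{a,b}-(\delta_a^s\delta_b^s)(\widehat P)|\le\frac cn.
\end{equation}

{\it Step 4. Sign and mass.} Fix $x\in\TT^n$. Call a pair $(a,b)$ {\it good} if $(\Phi\delta_a\delta_b)(\widehat P)\le\eta$. This does not depend on $y$. For a good pair, $|\Phi(\widehat P)H_{a,b}(\widehat P)|\le\lambda R(a,b)/2$ by \eqref{eq:H}. If $c_\Phi/n\le\lambda/2$, then \eqref{eq:K} shows that
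\begin{equation}\label{eq:good}
0\le K_{a,b}\le2\lambda\,u_{a,b}R(a,b)\quad\text{for every good pair.}
\end{equation}

Assume that some pair is not good. Then $\Phi(\widehat P)>\eta$, and Lemma \ref{lem:cutoff} gives a point $z$, independent of $y$, with $\Delta(\widehat P,P_z)\le\tau$. Let $B:=\{(a,b):\rho_z(a,b)\le r\}$. Outside $B$, we have $(\delta_a\delta_b)(\widehat P)\le ce^{-2r}+c\tau$. So all pairs outside $B$ are good, if $r$ is large and $\tau$ is small. On $B$, we compare $K_{a,b}$ with
\[ J_{a,b}:=(\delta_a^s\delta_b^s)(P_z)\,\big(\lambda R(a,b)+\Phi(\widehat P)H_{a,b}(P_z)\big). \]
By \eqref{eq:split}, $\iint J_{a,b}=\Phi(\widehat P)q(z)+(1-\Phi(\widehat P))\lambda v(z)$. Hence
\begin{equation}\label{eq:J}
\eta\,q(z)\le\iint J_{a,b}\le(1+c\lambda)q(z).
\end{equation}
By \eqref{eq:E2}, $|J_{a,b}|\le ce^{-2\rho_z(a,b)}q(z)$. We take $r$ so large that $\iint_{B^c}|J_{a,b}|\le\eta q(z)/2$. By invariance of $V$, this choice does not depend on $z$. By \eqref{eq:H}, \eqref{eq:K} and the tameness of $\delta_a$,
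\[ |K_{a,b}-J_{a,b}|\le\Big(c\tau+\frac{c_\Phi}{n}\Big)R(a,b). \]
Moreover, \eqref{eq:E2} gives $\iint_BR(a,b)\le ce^{(2N+2)r}q(z)$. We take $\tau$ small, and then $n$ large, so that $\iint_B|K_{a,b}-J_{a,b}|\le\eta q(z)/2$. By \eqref{eq:J} and $\eta\le\lambda$,
\begin{equation}\label{eq:ball}
0\le\iint_BK_{a,b}\le(1+c\lambda)q(z).
\end{equation}

Whether or not all pairs are good, \eqref{eq:good} and \eqref{eq:ball} show that $K(x)$ is well-defined in $[0,\infty]$. Under \eqref{eq:mass}, we integrate these two bounds in $y$ and use \eqref{eq:E3}. We obtain $\int K(x)\,d\omega\le1+c\lambda$. It remains to choose $\lambda$ with $c\lambda\le\varepsilon$.
\end{proof}

\begin{Thm}\label{thm:nonneg}
A function $q:\HH\to[0,\infty)$ has a non-negative unbiased estimator for some sample size if and only if it has a polarization satisfying \eqref{eq:a} for some $C$.
\end{Thm}

\begin{proof}
Necessity is Proposition \ref{prop:nec} (i). For sufficiency, apply Proposition \ref{prop:pos} to a one-point space $\YY$, and replace $K$ by $0$ on the null set where it is infinite.
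\end{proof}

\begin{Exa}
We have $|\mu(z,w)-\mu|\le|\sigma(z,w)|\le e^{d(z,w)}\sigma$. Hence $\mu^2+\varepsilon\sigma^2$ has a non-negative unbiased estimator for every $\varepsilon>0$. By Lemma \ref{lem:harnack}, $\mu^2+1$ has none. Neither has $e^{-\sigma}$, although it has the bounded unbiased estimator $\cos((X_1-X_2)/2)$.
\end{Exa}

\section{Characterization of sampling distributions}\label{sec:char}

We return to $\HH$. Let $\YY$ be a standard Borel space. We say that a family $(Q_z)_{z\in\HH}$ of probability measures on $\YY$ is {\it realizable} if there is a $\YY$-valued statistic whose law under $E_z$ is $Q_z$ for every $z$. Randomization does not enlarge this class.

\begin{Lem}\label{lem:derand}
The laws of a $\YY$-valued randomized statistic of $n$ observations are realized by a statistic of $n+3$ observations.
\end{Lem}

\begin{proof}
A Markov kernel into $\YY$ is the law of $f(x,U)$ for a measurable $f$ and a uniform variable $U$ (\cite[Lemma 3.22]{Kal}). The ratio $(X_{n+1}-X_{n+2})/(X_{n+1}-X_{n+3})$ has a continuous distribution function which does not depend on $z$. This provides $U$.
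\end{proof}

\begin{Thm}\label{thm:main}
A family $(Q_z)_{z\in\HH}$ of probability measures on a standard Borel space is realizable if and only if it has a polarization satisfying \eqref{eq:A} and \eqref{eq:B} for some $C$. In this case it is realized with a sample size which depends only on $C$.
\end{Thm}

\begin{proof}
Necessity is Proposition \ref{prop:nec} (ii). Assume \eqref{eq:A} and \eqref{eq:B}. Proposition \ref{prop:pos} gives a kernel of mass at most $1+\varepsilon$, and we need mass exactly $1$. For this purpose we first set aside a small realizable part of $Q_z$.

Take an integer $k>4C_1$. From the order statistics of $3k$ observations, let
\[ Z:=X_{(k)}+i\,(X_{(2k)}-X_{(k)}), \]
with $Z:=i$ in case of ties. By affine equivariance, $c_1:=E_z[e^{C_1d(Z,z)}]$ does not depend on $z$. We check that it is finite for $z=i$. If $|Z|>3t$ with $t\ge1$, then at least $k$ observations exceed $t$ in absolute value. If $\im Z<1/t$, then $k+1$ observations lie in an interval of length $1/t$. Both events have probability $O(t^{-k})$. Since $e^{d(Z,i)}\le(1+|Z|^2)/\im Z$, the Cauchy--Schwarz inequality gives $c_1<\infty$.

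Let $Q^\circ_z:=E_z[Q_Z]$. These are the laws of a randomized statistic, and $Q_z^\circ\le c_1Q_z$ by Lemma \ref{lem:harnack}. Let $\varepsilon:=1/(2c_1)$ and
\[ Q'_z:=\frac{Q_z-\varepsilon Q_z^\circ}{1-\varepsilon}. \]
These are probability measures, and $Q'_z\ge Q_z/2$. By Proposition \ref{prop:nec} (ii) for $(Q_z^\circ)$, the family $(Q'_z)$ has a polarization satisfying \eqref{eq:A} and \eqref{eq:B} with a constant depending only on $C$.

By Lemma \ref{lem:density} and Proposition \ref{prop:pos}, there is a kernel $K'(x,dy)$ of non-negative measures such that $E_z[K'(X,\cdot)]=Q'_z$ and $\Lambda(x):=K'(x,\YY)\le1+\varepsilon$. In particular $(1-\varepsilon)\Lambda\le1$ and $E_z[\Lambda]=1$. For a further block $x'$ of $3k$ observations, consider
\[ (1-\varepsilon)K'(x,dy)+\big(1-(1-\varepsilon)\Lambda(x)\big)\,Q_{Z(x')}(dy). \]
This is a Markov kernel. By independence of the blocks, its expectation is $(1-\varepsilon)Q'_z+\varepsilon Q_z^\circ=Q_z$. Lemma \ref{lem:derand} completes the proof.
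\end{proof}

For a two-point space, the conditions can be combined into one inequality.

\begin{Cor}
A function $q:\HH\to[0,1]$ is the power function of a test based on a finite Cauchy sample if and only if it has a polarization such that, for some $C$ and all $z,w$,
\[ |q(z,w)-q(z)|\le C\min\Big\{\ell(z,w)^C,\ e^{Cd(z,w)}q(z)(1-q(z))\Big\}. \]
\end{Cor}

\begin{proof}
Apply Theorem \ref{thm:main} to the masses $q$ and $1-q$, and note that $q(1-q)\le\min\{q,1-q\}\le2q(1-q)$.
\end{proof}

\begin{Rem}\label{rem:dens}
Assume that $Q_z$ has a density $f(z;y)$, continuous in $z$, with respect to a $\sigma$-finite measure. By Lemma \ref{lem:density} and dominated convergence, Theorem \ref{thm:main} takes the following form. The family is realizable if and only if, for some $C$, almost every $f(\cdot\,;y)$ has a polarization satisfying \eqref{eq:a}, and the $L^1$ norm of $f(z,w;\cdot)$ is at most $C\ell(z,w)^C$.
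\end{Rem}

\section{Applications}\label{sec:appl}

\subsection{Cauchy distributions}

When the statistic is itself Cauchy, the growth condition improves by taking powers, and the sample size can be bounded absolutely.

\begin{Thm}\label{thm:letac}
For a map $h:\HH\to\HH$, the following are equivalent.\\
(i) The family $(P_{h(z)})_{z\in\HH}$ is realizable.\\
(ii) $h$ has a polarization with values in $\HH$.\\
(iii) There is a randomized statistic of two observations with law $P_{h(z)}$ for every $z$.\\
In this case, $d(h(z),h(w))\le d(z,w)$ for all $z,w$.
\end{Thm}

\begin{proof}
We use the disc model for both the sample and the statistic. Assume (i). Then there is a $\TT$-valued statistic $T$ of $n$ observations with $E_z[T^j]=h(z)^j$ for all $j\ge1$. By Proposition \ref{prop:nec} (i), $h$ has a polarization. By uniqueness, the polarization of $h^j$ is $h(z,w)^j$. Hence $|h(z,w)|^j\le(2\ell(z,w))^n$ for all $j$, and $|h(z,w)|\le1$. The maximum principle gives (ii).

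Assume (ii). A bounded holomorphic function on the bidisc is the Poisson integral of its radial boundary values (\cite[Chapter 2]{Rudin}). Let $h^*$ be the boundary function of $h(z,w)$. Given $X_1$ and $X_2$, draw $Y$ from $P_u$ with $u=h^*(X_1,X_2)$, where $P_u$ means the point mass at $u$ if $|u|=1$. Then $E_z[Y^j]=E_z[h^*(X_1,X_2)^j]=h(z)^j$ for all $j\ge1$. These moments determine the law of $Y$, so (iii) holds. By Lemma \ref{lem:derand}, (iii) implies (i).

For the last assertion, we can assume that $z,w\in(-1,1)$. The map $u\mapsto h(u,\overline u)$ is a holomorphic self-map of $\DD$ which agrees with $h$ on $(-1,1)$. Now apply the Schwarz--Pick lemma.
\end{proof}

The Fisher metric of the Cauchy family is a constant multiple of the hyperbolic metric. So the last assertion says that such a statistic has at most the Fisher information of one observation. As an example, let $h_\lambda(z):=\mu+i\lambda\sigma$ with $\lambda>0$. Its polarization
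\[ h_\lambda(z,w)=\frac{1+\lambda}{2}z+\frac{1-\lambda}{2}\overline w \]
is $\HH$-valued if and only if $\lambda\ge1$.

\subsection{$t$-distributions}

For $\nu,\lambda>0$, consider the probability densities
\[ f(z;x):=\frac{c_\nu(\lambda\sigma)^\nu}{((x-\mu)^2+\lambda^2\sigma^2)^{k}},\qquad k:=\frac{\nu+1}{2},\quad x\in\mathbb R. \]
The family in \cite[Section 5.2]{OO} is the case $\nu=3$, $\lambda=1$.

\begin{Prop}
This family is realizable if and only if $\nu\le1$ and $\lambda\ge1$.
\end{Prop}

\begin{proof}
We use Remark \ref{rem:dens}. Let $\lambda<1$ and fix $x$. Along $z=x+i(1+t)$, $w=x+i(1-t)$, a polarization would be a constant multiple of $(\lambda^2-t^2)^{-k}$ for $0\le t<\lambda$. This blows up at an interior point, so there is no polarization.

Let $\lambda\ge1$, $z':=h_\lambda(z,w)$ and $w':=h_\lambda(w,z)$. Then $z',w'\in\HH$, and with principal branches,
\[ f(z,w;x)=c_\nu\left(\frac{z'-\overline{w'}}{2i}\right)^\nu(x-z')^{-k}(x-\overline{w'})^{-k}. \]
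By the Schwarz--Pick lemma, $z'$ and $w'$ are within distance $d(z,w)$ of $h_\lambda(z)$. Hence $|x-z'|$ and $|x-w'|$ are at least $e^{-d(z,w)}|x-h_\lambda(z)|$. Also $|z'-\overline{w'}|\le2\lambda\sigma e^{d(z,w)}$. Thus \eqref{eq:a} holds uniformly in $x$, for every $\nu$.

Let $\nu<1$. To bound the $L^1$ norm, we rescale so that $|z'-\overline{w'}|=1$. The larger of $|x-z'|$ and $|x-w'|$ is then at least $1/2$. So the norm is at most a constant times $\int_0^\infty t^{-k}\max\{1/2,t\}^{-k}dt$, which is finite since $1/2<k<1$. The case $\nu=1$ follows from Theorem \ref{thm:letac}.

Let $\nu>1$. Take $z=1+i\varepsilon$ and $w=-1+i\varepsilon$, so that $z'=-\overline{w'}=\lambda z$. The interval $|x-\lambda|<\varepsilon$ contributes at least a constant times $\varepsilon^{1-k}$ to the $L^1$ norm. Since $k>1$ and $\ell(z,w)=O(\log(1/\varepsilon))$, \eqref{eq:B} fails.
\end{proof}

Hence \eqref{eq:A} does not imply \eqref{eq:B}. A coin with success probability $e^{-\sigma}$ shows that \eqref{eq:B} does not imply \eqref{eq:A}.

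\subsection{Poincar\'e distributions}

The Poincar\'e distribution with center $z$ and concentration $D>0$ has the density $\frac D\pi\exp(-2D(\cosh d(z,a)-1))$ with respect to $dx\,dy/y^2$, where $a=x+iy\in\HH$. If $Z$ follows it, then $E[e^{itZ}]=e^{itz}$ for $t\ge0$ (\cite[Section 5.3]{OO}). Therefore, if $X$ is an independent standard Cauchy variable, $\re Z+X\im Z$ has law $P_z$. In the opposite direction, the Poincar\'e family with fixed $D$ is not realizable, because its likelihood ratios are unbounded.

Mixing over $D$ changes the answer. Let $D$ follow the gamma distribution with shape $r>0$ and rate $\theta>0$. The mixture has the density
\[ f(z;a)=\frac{r\theta^r}{\pi}\big(\theta-2+2\cosh d(z,a)\big)^{-r-1}. \]

\begin{Prop}
This family is realizable if and only if $\theta>2$.
\end{Prop}

\begin{proof}
We again use Remark \ref{rem:dens}. In the disc model, the polarization of $z\mapsto\cosh d(z,a)$ is $\chi:=2/\beta_a(z,w)-1$, and $\re\chi>0$.

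Let $\theta>2$. Then $|\theta-2+2\chi|\ge c|1+\chi|$ for some $c>0$. By Lemma \ref{lem:geom} (i),
\[ |f(z,w;a)|\le c'e^{-(r+1)d(a,[z,w])}. \]
This gives \eqref{eq:a}, since $d(a,[z,w])\ge d(a,z)-d(z,w)$. It also gives \eqref{eq:B}, by Lemma \ref{lem:geom} (ii).

Let $\theta<2$. Along $\phi_a(z)=-\phi_a(w)=t\in[0,1)$, we have $\chi=(1-t^2)/(1+t^2)$. So $\theta-2+2\chi$ reaches $0$ at an interior point, and there is no polarization.

Let $\theta=2$. In $\HH$, take $z=i(1+t)$ and $w=i(1-t)$, and let $\tau:=\sqrt{1-t^2}=1/\cosh(d(z,w)/2)$. Then $\chi=(x^2-2itx+\tau^2+y^2)/(2y)$. The set $\{|x|<\tau^2,\ \tau<y<2\tau\}$ has hyperbolic area $\tau$, and $|\chi|\le4\tau$ on it. Hence the $L^1$ norm is at least a constant times $\tau^{-r}$, and \eqref{eq:B} fails.
\end{proof}

\begin{Rem}
For $\theta>2$, an observation from this mixture can be generated from finitely many Cauchy observations, and conversely it yields a Cauchy observation. So Theorem \ref{thm:main} also characterizes the laws of randomized statistics of finite samples from these mixtures.
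\end{Rem}

\end{document}
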